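# AHMAD-LAZER-PAUL CONDITIONS FOR NONCOERCIVE FUNCTIONALS SUBJECT TO UNILATERAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the potential of a bounded nonlinearity must grow, on the intersection of the kernel of a semicoercive form with the recession cone of the constraint set, for the associated variational inequality to be solvable. Linear growth is known to suffice, and for equations any growth to infinity does. We show that no sublinear rate suffices for all convex cones. For a plate whose normal slope is constrained on a boundary arc of nonvanishing curvature, the energy is coercive if and only if the Ahmad-Lazer-Paul condition holds after an explicit logarithmic term has been subtracted. We also find the sharp order of growth for the existence of minimizers in a polyharmonic problem with zero obstacle and natural boundary conditions on a smooth domain.

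AMS Subject Classifications: 35J87, 49J40, 74K20, 31A15.

**1. Introduction—Abstract results.** This paper is concerned with a question suggested by the work of Le and Schmitt, [11], on variational inequalities of the form

$$u\in K:\quad a(u,\phi-u)+\int_\Omega (g(u)-h)(\phi-u)\ge 0,\quad\forall \phi\in K. \tag{1.1}$$

Here $K\ni0$ is a closed convex subset of a Sobolev space, $a$ is a symmetric form which is coercive off its finite-dimensional kernel, and $h\in L^2(\Omega)$. Throughout, $g:\mathbb R\to\mathbb R$ is bounded and continuous. We put

$$G(\xi)=\int_0^\xi g,\qquad J(u)=\int_\Omega (G(u)-hu). \tag{1.2}$$

The Landesman-Lazer condition of Corollary 2.1, [11], is stated in terms of $G$ and involves only the cone $C=\ker a\cap rcK$, where $rcK$ is the recession cone of $K$. It forces $J$ to grow linearly on $C$. It yields a minimizer of $F(u)=\frac12a(u,u)+J(u)$ on $K$, and hence a solution of (1.1).

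For equations, linear growth is much more than is needed. Ahmad, Lazer and Paul ([3], see also [12]) replaced the condition of Landesman and Lazer ([10]) by the requirement that $J$ tend to infinity on the kernel, at any rate whatever. We refer to [9] for a comparison of the two conditions and to [7] for later developments. The unilateral counterpart of their requirement is

$$J(w)\to\infty\quad\text{as }\|w\|\to\infty,\ w\in C. \tag{1.3}$$

Does (1.3) imply that (1.1) is solvable? If not, how much growth is needed?

Noncoercive unilateral problems have a large literature; see [8], [15], [6], [5], [4], [2], [13]. The compatibility conditions used there are, in essence, strict inequalities for a recession function, supplemented by invariance or monotonicity along the directions in which equality holds. They do not distinguish between sublinear rates of growth, and we know of no work which does so on the cone $C$.

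We find that (1.3) does not suffice. In fact, for every function $\psi(t)=o(t)$ there is a problem (1.1) without solutions in which $J(w)\ge\psi(\|w\|)$ for large $w\in C$ (Theorem 2.3). Thus the linear rate in [11] is optimal in the class of variational inequalities.

For a given constraint, much less may be enough. Our main result concerns the plate on an elastic foundation considered in [4] and [11], with the condition $\partial_\nu u\ge0$ imposed on an arc of nonvanishing curvature rather than on the whole boundary. We prove (Theorem 2.1) that $F$ is coercive on $K$ if and only if

$$J(w)-\frac{\log(2+|\nabla w|)}{\pi(1-\sigma)(3+\sigma)}\,\Big|\int_\Omega (g(w)-h)\,x\,dx\Big|^2\to\infty\quad\text{as }\|w\|\to\infty,\ w\in C,$$

where $\sigma$ is the Poisson ratio. When the normal turns through less than $\pi$ along the arc, the constant is also sharp for the existence of solutions of (1.1), minimizing or not (Theorem 2.2).

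We proceed in the following order. We first attach to the pair $(a,K)$ a function which measures the growth required, and characterize the pairs for which (1.3) always gives a minimizer. We then compute the order of this function for an obstacle problem of order $2m$, $m\ge2$, in $\mathbb R^N$; there (1.3) always gives a minimizer exactly when $N<2m$. Section 2 is devoted to the plate. The reaction of the support is treated as a measure, as in Fichera's discussion of limiting loads ([8]), and its energy is estimated by ideas from the theory of logarithmic potentials in an external field ([14]).

**1.1. Notation and assumptions—The penetration function.**

• $V$ is a Hilbert space with norm $\|\cdot\|$, and $a$ is a continuous, symmetric, nonnegative bilinear form on $V$ whose kernel $Z$ is finite-dimensional. We fix a bounded projection $P$ onto $Z$ and assume that $|u|_a=a(u,u)^{1/2}$ is an equivalent norm on $Y=\ker P$. The notation $u=z+v$ always means that $z\in Z$, $v\in Y$.

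• $K\subset V$ is closed and convex, $0\in K$, and $rcK=\bigcap_{t>0}tK$. We put $C=Z\cap rcK$ and $d(z)=\operatorname{dist}(z,C)$.

• $J:V\to\mathbb R$ is Lipschitz continuous and weakly sequentially lower semicontinuous, as is (1.2) in the applications below. With $F(u)=\frac12|u|_a^2+J(u)$, we consider the problem

$$u\in K:\quad F(u)=\min_{K}F. \tag{1.4}$$

• The letter $c$ denotes positive constants which may change from line to line.

**Definition 1.1.** The *penetration function* of $(a,K)$ is

$$\omega(t)=\sup\{d(z)-\tfrac12|v|_a^2:\ z+v\in K,\ \|z\|\le t\},\quad t\ge0.$$

**Remark 1.1.** The function $\omega$ is nondecreasing and $0\le\omega(t)\le t$. If $u=z+v\in K$ and $\lambda\ge1$, then $u/\lambda\in K$, and therefore

$$\lambda d(z)-\tfrac12|v|_a^2\le\lambda^2\omega(\|z\|/\lambda). \tag{1.5}$$

**1.2. Existence of minimizers.**

**Theorem 1.1.** (a) *$\omega(t)=o(t)$ as $t\to\infty$.*

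(b) *There exists $c$ such that, if $u=z+v\in K$ and $w$ is the point of $C$ nearest to $z$, then*

$$F(u)\ge J(w)-c\,\omega(\|w\|)+\tfrac12d(z)+\tfrac18|v|_a^2-c. \tag{1.6}$$

*In particular, $F$ is coercive on $K$, and* (1.4) *has a solution, provided that*

$$\frac{J(w)}{1+\omega(\|w\|)}\to\infty\quad\text{as }\|w\|\to\infty,\ w\in C.$$

(c) *Problem* (1.4) *has a solution for every $J$ as in Section* 1.1 *satisfying* (1.3) *if and only if $\omega$ is bounded.*

**Proof.** (a) Otherwise there are $\epsilon>0$, $t_j\to\infty$ and $u_j=z_j+v_j\in K$ with $\|z_j\|\le t_j$ and $d(z_j)-\frac12|v_j|_a^2\ge\epsilon t_j$. Then $|v_j|_a^2\le2t_j$, so a subsequence of $\{u_j/t_j\}$ converges to some $w\in Z$ with $d(w)\ge\epsilon$. For each $s>0$ we have $su_j/t_j\in K$ for large $j$, whence $sw\in K$. Thus $w\in C$, a contradiction.

(b) Let $\Lambda$ be a Lipschitz constant for $J$, and let $\lambda=2\Lambda+2$. Then

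$$\begin{aligned}F(u)&\ge J(w)-\Lambda d(z)-\Lambda\|v\|+\tfrac12|v|_a^2\\&\ge J(w)+d(z)+\tfrac18|v|_a^2-\tfrac12\big[\lambda d(z)-\tfrac12|v|_a^2\big]-c.\end{aligned}$$

Since $\|z\|/\lambda\le\max\{\|w\|,d(z)\}$, (1.5) shows that the bracket is at most $\lambda^2[\omega(\|w\|)+\omega(d(z))]$. By (a), $\lambda^2\omega(d(z))\le d(z)+c$, and (1.6) follows.

(c) Sufficiency is contained in (b). If $\omega$ is unbounded, choose $t_0=0$ and $t_k\ge t_{k-1}+1$ with $\omega(t_k)>2k$ for $k\ge1$. Let $\psi$ be the piecewise linear function with $\psi(t_k)=k$. Then $J(u)=\psi(\|Pu\|)-d(Pu)$ is Lipschitz and weakly continuous, and satisfies (1.3). However, $\inf_KF\le\psi(t_k)-\omega(t_k)<-k$ for all $k\ge1$. □

**Corollary 1.1.** *If $C$ is a linear subspace, or if $\dim Z=1$, then $\omega$ is bounded. Hence* (1.3) *implies that* (1.4) *has a solution.*

**Proof.** Let $u=z+v\in K$ with $d(z)>0$, and let $w$ be as above. In the first case $-w\in rcK$, and in the second $w=0$. In both, $u-w\in K$ and $\|z-w\|=d(z-w)=d(z)$. Applying (1.5) to $u-w$ with $\lambda=2$, we get

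$$d(z)-\tfrac12|v|_a^2\le4\omega(d(z))-d(z).$$

The right-hand side is bounded above by Theorem 1.1 (a). □

**Remark 1.2.** Corollary 2.3 of [11] has $\dim Z=1$, and Corollary 2.4 of [11] has $C=\mathbb R$. The phenomena described below are therefore not visible in those two applications.

**1.3. Growth conditions for obstacle problems of order $2m$.** Let $N,m\ge2$, and let $\Omega\subset\mathbb R^N$ be a smooth bounded domain. We take

$$V=H^m(\Omega),\qquad a(u,\phi)=\sum_{|i|=m}\int_\Omega D^iu\,D^i\phi,\qquad K=\{u\in V:u\ge0\text{ a.e.}\}.$$

Then $Z$ consists of the polynomials of degree less than $m$, and $C$ of those which are nonnegative on $\Omega$. Let $P$ be the $L^2$-orthogonal projection. By the equivalence of norms on $Z$, there is $c_*>0$ such that

$$|\{x\in\Omega:|z(x)|\ge c_*\|z\|\}|\ge c_*,\quad\forall z\in Z. \tag{1.7}$$

We define

$$\omega_*(t)=\begin{cases}1&\text{if }N<2m\\ \log(2+t)&\text{if }N=2m\\ (1+t)^{\frac{N-2m}{N-2m+2}}&\text{if }N>2m.\end{cases}$$

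**Theorem 1.2.** *We have $c^{-1}\omega_*\le1+\omega\le c\,\omega_*$. Hence* (1.4) *has a solution if $J(w)/\omega_*(\|w\|)\to\infty$ as $\|w\|\to\infty$ in $C$. If $N\ge2m$, there is a functional $J$ of the form* (1.2) *such that*

$$\liminf_{w\in C,\ \|w\|\to\infty}\frac{J(w)}{\omega_*(\|w\|)}>0\quad\text{and}\quad\inf_KF=-\infty.$$

**Proof.** Let $k(r)$ be $1$, $\log(1/r)$ or $r^{2m-N}$ in the three respective cases, and let $0<r\le r_0$ with $r_0$ small.

Suppose $u=z+v\in K$, $\|z\|\le t$, and $\min_{\overline\Omega}z=z(x_0)=-\delta<0$. Since $z+\delta\in C$, we have $d(z)\le c\delta$. Let $\mu$ be normalized Lebesgue measure on $\Omega\cap B_r(x_0)$ if $x_0\in\Omega$, and normalized surface measure on $\partial\Omega\cap B_r(x_0)$ if $x_0\in\partial\Omega$. The gradient of $z$, respectively its tangential part, vanishes at $x_0$. Thus $z\le-\delta+ctr^2$ on the support of $\mu$.

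The $\mu$-measure of any ball of radius $\rho\le2r$ is at most $c(\rho/r)^{N-1}$. The kernel $\mathcal G$ of $(1-\Delta)^{-m}$ satisfies $0<\mathcal G(x)\le ck(|x|)$ near $0$ ([1], Section 1.2). As $N-2m<N-1$, it follows that

$$\|\mu\|^2_{H^{-m}(\mathbb R^N)}=\iint\mathcal G(x-x')\,d\mu\,d\mu\le ck(r).$$

Extending $v$ to $\mathbb R^N$, we obtain

$$0\le\int u\,d\mu\le-\delta+ctr^2+ck(r)^{1/2}|v|_a,$$

and hence $\omega(t)\le c(tr^2+k(r))$. We choose $r=r_0(1+t)^{-1/2}$ if $N\le2m$, and $r=r_0(1+t)^{-1/(N-2m+2)}$ otherwise. This gives $\omega\le c\,\omega_*$.

Now let $N\ge2m$. Let $x_0$ be a point of $\overline\Omega$ of largest modulus. The affine function $w_0(x)=2x_0\cdot(x_0-x)$ vanishes at $x_0$, and $w_0(x)\ge|x-x_0|^2$ on $\Omega$. There are smooth functions $0\le\chi_r\le1$, equal to $1$ on $B_r(x_0)$, such that $|\chi_r|_a^2\le c/k(r)$ and $\chi_r\to0$ in $L^2$ as $r\to0$. For $N>2m$ one rescales a fixed cutoff function. For $N=2m$ one takes $\chi_r(x)=\chi(\log|x-x_0|/\log r)$, where $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$. For $\eta>0$,

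$$u_r=\eta k(r)\,(\chi_r-1+r^{-2}w_0)\in K,$$

and we have $(Pu_r)(x_0)=-(1+o(1))\eta k(r)$ and $|u_r|_a^2\le c\eta^2k(r)$. Also $-z(x_0)\le c\,d(z)$ on $Z$. Fixing $\eta$ small, we get for all small $r$

$$\min\{d(Pu_r),-(Pu_r)(x_0)\}-\tfrac12|u_r|_a^2\ge c^{-1}k(r). \tag{1.8}$$

Moreover $\|Pu_r\|+\|u_r\|_{L^\infty}\le t_r:=ck(r)r^{-2}$, and $\omega_*(t_r)\le ck(r)$. Since $t_r$ takes all large values, the lower bound for $\omega$ follows.

Finally, let $g(\xi)=\epsilon\,\omega_*'(|\xi|)$, and let $h\in Z$ be defined by $\int_\Omega hu=-(Pu)(x_0)$. For $w\in C$ we have $J(w)=\int_\Omega G(w)+w(x_0)\ge\int_\Omega G(w)$, which has the stated growth by (1.7). By (1.8), $F(u_r)\le(c\epsilon-c^{-1})k(r)$, and this tends to $-\infty$ if $\epsilon$ is small. □

**2. A sharp condition of Ahmad-Lazer-Paul type for a unilateral plate problem.**

**2.1. Notation—The energy of a reaction.**

• $\Omega\subset\mathbb R^2$ is a bounded, simply connected domain with smooth boundary of length $\ell$, arc length parameter $s$ and outward normal $\nu$. We take $V=H^2(\Omega)$, $-1<\sigma<1$, and

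$$a(u,\phi)=\int_\Omega\big[\sigma\Delta u\,\Delta\phi+(1-\sigma)D^2u:D^2\phi\big],\qquad\kappa=\frac1{\pi(1-\sigma)(3+\sigma)}. \tag{2.1}$$

Then $a(u,u)\ge(1-|\sigma|)\int_\Omega|D^2u|^2$, and $Z$ is the space of affine functions. $P$ is the $L^2$-orthogonal projection onto $Z$, and $J$ is given by (1.2).

• $\Gamma\subset\partial\Omega$ is an arc $0\le s\le\ell_0$, where $0<\ell_0<\ell$, on which the curvature does not vanish. On $\Gamma$ we write

$$\nu(s)=\cos\theta(s)\,n+\sin\theta(s)\,\tau,\qquad\theta(0)=0,\quad\theta'>0,$$

with fixed orthonormal vectors $n,\tau$, and we put $\Theta=\theta(\ell_0)$.

• $K=\{u\in V:\partial_\nu u\ge0\text{ a.e. on }\Gamma\}$. This is a cone, so $C=Z\cap K$.

• For $\mu\in H^{-1/2}(\partial\Omega)$ we put $T_\mu\phi=\langle\mu,\partial_\nu\phi\rangle$, and define $v_\mu\in Y$ by

$$a(v_\mu,\phi)=T_\mu\phi,\quad\forall\phi\in Y.$$

$\mathcal M$ is the set of nonnegative measures in $H^{-1/2}(\partial\Omega)$ which are supported in $\Gamma$. Such measures have no atoms.

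The map $\partial_\nu:V\to H^{1/2}(\partial\Omega)$ is onto, and so is its restriction to $Y$, because $P(C_0^\infty(\Omega))=Z$. A functional $T\in V^*$ which is nonnegative on $K$ vanishes on the kernel of $\partial_\nu$, and nonnegative distributions are measures. Hence

$$T=T_\mu\quad\text{for some }\mu\in\mathcal M,\qquad\|\mu\|_{H^{-1/2}}\le c\|T\|. \tag{2.2}$$

The same holds, on $Y$, for functionals in $Y^*$ which are nonnegative on $K\cap Y$.

• We write $[\mu]$ for the norm in $H^{-3/4}(\partial\Omega)$ and $|\mu|$ for the mass of a measure. Consideration of Fourier coefficients shows that $[\mu]\le c|\mu|$, and that weak* convergent sequences of measures converge in $H^{-3/4}$. For a finite measure $\mu\ge0$ on $\Gamma$, let

$$I(\mu)=\iint\log\frac1{|s-s'|}\,d\mu(s)\,d\mu(s').$$

Abel summation gives the classical identity

$$\sum_{j\ne0}\frac1{|j|}\Big|\int e^{-2\pi ijs/\ell}d\mu\Big|^2=2\iint\log\frac1{|2\sin(\pi(s-s')/\ell)|}\,d\mu\,d\mu. \tag{2.3}$$

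The two logarithmic kernels differ by a continuous function on $\Gamma\times\Gamma$. In particular, $\mu\in\mathcal M$ if and only if $I(\mu)<\infty$.

The constant $\kappa$ enters through the following lemma.

**Lemma 2.1.** *We have $\|v_\mu\|_{L^2}\le c[\mu]$ for all $\mu\in H^{-1/2}(\partial\Omega)$. Moreover,*

$$\tfrac12|v_\mu|_a^2=\kappa I(\mu)+R(\mu),\quad\forall\mu\in\mathcal M,$$

*where $R$ is defined and sequentially weak\* continuous on the set of all finite nonnegative measures on $\Gamma$, and $|R(\mu)|\le c|\mu|^2$.*

**Proof.** In a collar $0<y<y_0$ of $\partial\Omega$ we use the coordinates $(s,y)$, where $y$ is the distance to the boundary. Let $a_0$ be the form (2.1) on the half-cylinder $(\mathbb R/\ell\mathbb Z)\times(0,\infty)$, with $(s,y)$ regarded as Cartesian coordinates. With $D$ denoting differentiation in $(s,y)$, put

$$\mathcal N(\phi)^2=\int_0^{y_0}\!\!\int_0^\ell\big(y^{1/2}|D^2\phi|^2+y^{-1/2}|D\phi|^2+\phi^2\big)\,ds\,dy.$$

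Since $y^{-1/2}$ is integrable, the Schwarz inequality and the trace theorem give

$$\Big|\int_{\partial\Omega}\partial_\nu\phi\Big|\le c\,\mathcal N(\phi)\le c\|\phi\|. \tag{2.4}$$

In the tangent-normal frame the Euclidean Hessian of $\phi$ is $D^2\phi+O(y|D^2\phi|+|D\phi|)$, and the area element is $(1+O(y))\,ds\,dy$. Hence, if $\psi$ vanishes outside the collar,

$$|a(\psi,\phi)-a_0(\psi,\phi)|\le c\,\mathcal N(\psi)\mathcal N(\phi). \tag{2.5}$$

Assume first that $\mu=\sum\mu_ke^{iks}$, $k\in\frac{2\pi}\ell\mathbb Z$, is a smooth real function, and define

$$U(s,y)=\pi\kappa\sum_{k\ne0}\frac{\mu_k}{k^2}\big[(1+\sigma)-(1-\sigma)|k|y\big]e^{-|k|y}e^{iks}.$$

By Parseval's identity, $\mathcal N(U)\le c[\mu]$. The function $U$ is biharmonic in $(s,y)$, and on $y=0$ one computes

$$U_{yy}+\sigma U_{ss}=\mu-\mu_0,\qquad U_{yyy}+(2-\sigma)U_{ssy}=0,\qquad -U_y=2\pi\kappa\sum_{k\ne0}\frac{\mu_k}{|k|}e^{iks}. \tag{2.6}$$

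Let $\chi(y)$ be smooth, equal to $1$ near $0$ and to $0$ for $y\ge y_0/2$. Integration by parts and the first two formulas give

$$a_0(U,\chi\phi)=\int_{\partial\Omega}(\mu-\mu_0)\,\partial_\nu\phi.$$

Put $\tilde U=\chi U\in V$. The difference $a_0(\tilde U,\phi)-a_0(U,\chi\phi)$ is an integral over the support of $\chi'$, and is bounded by $c\,\mathcal N(U)\mathcal N(\phi)$. With (2.4) and (2.5), we conclude that

$$T_\mu\phi=a(\tilde U,\phi)+E\phi,\qquad|E\phi|\le c[\mu]\,\mathcal N(\phi),\quad\forall\phi\in V.$$

Let $e\in Y$ satisfy $a(e,\phi)=E\phi$ for $\phi\in Y$. Then $\|e\|\le c[\mu]$ and $v_\mu=\tilde U-P\tilde U+e$, which gives the $L^2$ estimate. Since $a(\tilde U,e)=E(\tilde U-P\tilde U)$, we also have

$$|v_\mu|_a^2=T_\mu v_\mu=T_\mu\tilde U+E(\tilde U-2P\tilde U+e).$$

The last term is a quadratic form in $\mu$ bounded by $c[\mu]^2$, so it extends continuously to $H^{-3/4}$. By the third formula in (2.6), $T_\mu\tilde U$ is $\kappa$ times the left-hand side of (2.3). By density, the estimate and the resulting formula for $|v_\mu|_a^2$ hold for all $\mu\in H^{-1/2}$. The lemma now follows from (2.3). □

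For $z\in Z$ we put

$$\delta(z)=\max_\Gamma\,(\partial_\nu z)^-,\qquad L(z)=\log(2+|\nabla z|).$$

If $\Theta\le\pi$, the cone $\{r\nu(s):r\ge0,\ s\in\Gamma\}$ is closed and convex. Projecting $-\nabla z$ onto it, we find $s_0\in\Gamma$ and $p\in\mathbb R^2$ such that

$$\nabla z=p-\delta(z)\nu(s_0),\qquad p\cdot\nu\ge0\text{ on }\Gamma,\qquad\delta(z)\,p\cdot\nu(s_0)=0. \tag{2.7}$$

We next estimate the energy needed to bend $z$ into an element of $K$.

**Lemma 2.2.** *Assume $\Theta\le\pi$, and let $A>0$. There exists $c$ with the following properties.*

(a) *If $z+v\in K$ and $0\le\lambda\le A$, then*

$$\tfrac12|v|_a^2-A\|v\|_{L^2}\ge\lambda\delta(z)-\kappa\lambda^2L(z)-c.$$

(b) *If $z\in Z$ and $\delta(z)\le AL(z)$, there exists $v\in Y$ such that*

$$z+v\in K,\qquad\|v\|_{L^2}\le c,\qquad\tfrac12|v|_a^2\le\frac{\delta(z)^2}{4\kappa L(z)}+c.$$

**Proof.** Write $\delta=\delta(z)$, $L=L(z)$. Both statements are clear if $\delta=0$, so let $\delta>0$.

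(a) Let $\mu$ be the uniform measure of mass $\lambda$ on a subarc of $\Gamma$ which contains $s_0$ and has length $\ell_0/(2+|\nabla z|)$. On this subarc $\partial_\nu z\le-\delta+c$. Since $T_\mu(z+v)\ge0$, we get $a(v_\mu,v)\ge\lambda\delta-c$. Further, $I(\mu)\le\lambda^2L+c$. By Lemma 2.1,

$$\tfrac12|v|_a^2=\tfrac12|v-v_\mu|_a^2+a(v_\mu,v)-\tfrac12|v_\mu|_a^2\ge\tfrac12|v-v_\mu|_a^2+\lambda\delta-\kappa\lambda^2L-c,$$

and $\|v\|_{L^2}\le c|v-v_\mu|_a+c$. This proves (a).

(b) Fix $v_0\in Y$ with $\partial_\nu v_0=1$. Then $z+\delta v_0\in K$, which settles the case where $|\nabla z|$ is below any fixed bound. We may therefore assume that $|\nabla z|$ is large.

Let $v$ minimize $|v|_a$ on the closed convex set $\{v\in Y:z+v\in K\}$. Then $a(v,\cdot)\ge0$ on $K\cap Y$, so $v=v_\mu$ for some $\mu\in\mathcal M$. Its mass $\lambda$ satisfies

$$\lambda=a(v,v_0)\le\delta|v_0|_a^2\le cL. \tag{2.8}$$

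The convex set contains an element $v_1$ with $\partial_\nu v_1=-\partial_\nu z$. Hence $|v|_a^2\le a(v,v_1)=-\int\partial_\nu z\,d\mu$. Subtracting $\frac12|v_\mu|_a^2$ and using Lemma 2.1, we get

$$\tfrac12|v|_a^2\le-\int\partial_\nu z\,d\mu-\kappa I(\mu)+c\lambda^2. \tag{2.9}$$

In (2.7) we have $t:=|p|\ge|\nabla z|/2$. The function $p\cdot\nu$ is nonnegative on $\Gamma$ and has a simple zero at $s_0$, so $s_0$ is an endpoint. Reversing the parametrization if necessary, we take $s_0=0$. Then

$$\partial_\nu z=t\sin\theta-\delta\cos\theta.$$

Let $\Gamma_1=[0,\ell_0/2]$, $\Gamma_2=(\ell_0/2,\ell_0]$ and $\rho(s)=\min\{s,\ell_0-s\}$. There is $c_0>0$ with $\sin\theta\ge2c_0\rho$ on $\Gamma$. Since $\delta/t$ is small, $\delta\cos\theta\le\frac t2\sin\theta$ on $\Gamma_2$. Thus

$$\partial_\nu z\ge c_0t\rho-\delta\ \text{ on }\Gamma_1,\qquad\partial_\nu z\ge c_0t\rho\ \text{ on }\Gamma_2.$$

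Let $\mu_i$ be the restriction of $\mu$ to $\Gamma_i$, and $\lambda_i$ its mass. For $s,s'\in\Gamma_i$ and $\beta>0$,

$$\log\frac1{|s-s'|}\ge\log\beta-\beta|s-s'|\ge\log\beta-\beta(\rho(s)+\rho(s')).$$

With $\beta=c_0t/(2\kappa(1+\lambda))$, this gives $\kappa I(\mu_i)+c_0t\int\rho\,d\mu_i\ge\kappa\lambda_i^2\log\beta$. Also $I(\mu)\ge I(\mu_1)+I(\mu_2)-c\lambda^2$. Substituting in (2.9), we obtain

$$0\le\tfrac12|v|_a^2\le\delta\lambda_1-\kappa(\lambda_1^2+\lambda_2^2)\big[L-\log(1+\lambda)-c\big].$$

By (2.8) the bracket is at least $L/2$, whence $\lambda\le4A/\kappa$. Consequently $\|v\|_{L^2}\le c$ by Lemma 2.1, and

$$\tfrac12|v|_a^2\le\delta\lambda_1-\kappa\lambda_1^2L+c\le\frac{\delta^2}{4\kappa L}+c.\qquad\square$$

**2.2. A necessary and sufficient condition for coercivity.** For $z\in Z$ we introduce the moment

$$M(z)=\int_\Omega(g(z)-h)\,x\,dx\in\mathbb R^2,$$

which is a bounded function of $z$. The next lemma is the reason why no assumption on the behavior of $g$ at infinity will be needed.

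**Lemma 2.3.** *For each $A>0$ there exists $c$ such that, if $z\in Z$, $e\in\mathbb R^2$ and $|e|\le AL(z)$, then*

$$|J(z+e\cdot x)-J(z)-M(z)\cdot e|\le c,\qquad|L(z+e\cdot x)-L(z)|\le c.$$

**Proof.** Only large $|\nabla z|$ need be considered. Then $z_r=z+r\,e\cdot x$ satisfies $\frac12|\nabla z|\le|\nabla z_r|\le2|\nabla z|$ for $0\le r\le1$, which gives the second inequality. If $g\in C^1$, then

$$\frac{d^2}{dr^2}J(z_r)=\int_\Omega g'(z_r)(e\cdot x)^2=\frac1{|\nabla z_r|^2}\int_\Omega(e\cdot x)^2\,\nabla z_r\cdot\nabla[g(z_r)].$$

By the divergence theorem, the modulus of this is at most $c\sup|g|\,|e|^2/|\nabla z|\le c\sup|g|$. The first inequality follows, and it extends to continuous $g$ by mollification. □

We define the corrected potential

$$J_*(w)=J(w)-\kappa|M(w)|^2\log(2+|\nabla w|),\quad w\in C.$$

**Theorem 2.1.** *Under the assumptions of Section* 2.1, *$F$ is bounded below on $K$ if and only if $J_*$ is bounded below on $C$. Moreover, $F$ is coercive on $K$ if and only if*

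$$J_*(w)\to\infty\quad\text{as }\|w\|\to\infty,\ w\in C. \tag{2.10}$$

*In particular,* (2.10) *implies that* (1.4), *and hence* (1.1), *has a solution.*

**Proof.** If $\Theta>\pi$, then $C$ consists of the constants and $J-J_*$ is bounded on $C$. Since $F=J$ on $C\subset K$, the assertions follow from (1.6) and Corollary 1.1. So let $\Theta\le\pi$.

We first bound $F$ from below. Let $u=z+v\in K$ and $\delta=\delta(z)$. By (2.7), $w=z+\delta\,\nu(s_0)\cdot x$ belongs to $C$. Put $\bar\lambda=1+\sup_Z|M|$. Since $J$ is Lipschitz for the $L^2$ norm, Lemma 2.2 (a) gives

$$F(u)\ge J(z)+\lambda\delta-\kappa\lambda^2L(z)-c,\qquad0\le\lambda\le\bar\lambda. \tag{2.11}$$

Suppose $\delta\ge4\kappa\bar\lambda^2L(w)$. We take $\lambda=\bar\lambda$, and use the inequalities $J(z)\ge J(w)-(\bar\lambda-1)\delta$ and $L(z)\le L(w)+\log(1+\delta)$. This yields

$$F(u)\ge J(w)+\tfrac12\delta-c\ge J_*(w)+\tfrac12\delta-c.$$

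Suppose instead that $\delta<4\kappa\bar\lambda^2L(w)$. By Lemma 2.3, $J(z)\ge J(w)-|M(w)|\delta-c$ and $L(z)\le L(w)+c$. Taking $\lambda=|M(w)|$ in (2.11), we get

$$F(u)\ge J_*(w)-c.$$

Thus $F$ is bounded below if $J_*$ is. If (2.10) holds, an upper bound for $F(u)$ bounds $w$, and then bounds $\delta$ in either case. So it bounds $z$. It also bounds $v$, since $F(u)\ge J(z)+\frac12|v|_a^2-c|v|_a$. Hence $F$ is coercive.

Conversely, given $w\in C$, let

$$e=-2\kappa L(w)M(w),\qquad z=w+e\cdot x.$$

By Lemma 2.3, $J(z)\le J(w)-2\kappa|M(w)|^2L(w)+c$ and $|L(z)-L(w)|\le c$. Also $\delta(z)\le|e|\le cL(z)$. Lemma 2.2 (b) provides $u=z+v\in K$ with $\|v\|_{L^2}\le c$ and

$$\tfrac12|v|_a^2\le\frac{|e|^2}{4\kappa L(z)}+c\le\kappa|M(w)|^2L(w)+c.$$

Therefore $F(u)\le J_*(w)+c$. Since $\|Pu\|\ge\|w\|-cL(w)$ tends to infinity with $\|w\|$, both conditions are necessary. □

**2.3. Nonexistence of solutions—Sharpness of the constant.** A functional which is not coercive may still have critical points, so Theorem 2.1 does not by itself exclude solutions of (1.1). We now show that the same constant governs solvability for a class of limiting loads. From here on, we assume that $\Theta<\pi$ and that

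$$\int_\Omega h=0,\qquad\int_\Omega h\,x\,dx=-M_0\,n,\qquad M_0>0. \tag{2.12}$$

Thus the load is statically equivalent to a couple about the tangent at the endpoint $s=0$. For $w\in C$ we have

$$J(w)=\int_\Omega G(w)+M_0\,n\cdot\nabla w\ge\int_\Omega G(w). \tag{2.13}$$

Let $u=z+v$ be a solution of (1.1). Since $K$ is a cone, (2.2) gives a reaction $\mu\in\mathcal M$ such that

$$a(u,\phi)+\int_\Omega(g(u)-h)\phi=T_\mu\phi,\quad\forall\phi\in V,\qquad T_\mu u=0. \tag{2.14}$$

It follows that

$$\|\mu\|_{H^{-1/2}}\le c_1(1+|v|_a),\qquad\int\nu\,d\mu=M_0\,n+\int_\Omega g(u)\,x\,dx, \tag{2.15}$$

where $c_1$ depends on $g$ only through a bound for $|g|$.

**Theorem 2.2.** *Assume $\Theta<\pi$ and* (2.12), *and let $b_0=\kappa M_0^2/|\Omega|$.*

(a) *If $g(\pm\infty)=0$ and $\liminf_{|\xi|\to\infty}G(\xi)/\log|\xi|>b_0$, then* (1.1) *has a solution.*

(b) *For each $b\in(0,b_0)$ there exists $\epsilon>0$ such that* (1.1) *has no solution if*

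$$|g(\xi)|\le\epsilon\quad\text{and}\quad|\xi g(\xi)|\le b,\quad\forall\xi\in\mathbb R.$$

**Proof.** (a) Affine functions $w\neq0$ satisfy $|\{x\in\Omega:|w(x)|\le\eta\|w\|\}|\le c\eta$ for all $\eta>0$. Hence $M(w)\to M_0n$ as $\|w\|\to\infty$, and $\int_\Omega\log|w|\ge|\Omega|\log\|w\|-c$. Together with (2.13), this gives (2.10).

(b) Suppose there is a sequence of such functions $g$, with $\epsilon\to0$, and of corresponding solutions $u=z+v$ with reactions $\mu$. We omit the index; all limits refer to this sequence.

Since $\Theta<\pi$, we have $\sin\theta(s)\ge c^{-1}s$ on $\Gamma$, and some fixed vector has a positive product with every $\nu(s)$, $s\in\Gamma$. By (2.15), the masses $|\mu|$ are bounded, and $\mu$ converges weak* to the mass $M_0$ placed at $s=0$. This limit is not in $H^{-1/2}$. Therefore $|v|_a\to\infty$.

Write $\nabla z=t\tau-\alpha n$. Taking $\phi=u$ in (2.14), we find

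$$|v|_a^2+\int_\Omega g(u)u=M_0\alpha+\int_\Omega hv,$$

so that $|v|_a^2=(1+o(1))M_0\alpha$. Now $\alpha\le\delta(z)$, and Lemma 2.2 (a) gives $M_0\delta(z)\le\frac12|v|_a^2+cL(z)$. Hence $\alpha\le\delta(z)\le cL(z)$. It follows that $|\nabla z|\to\infty$ and $|t|/|\nabla z|\to1$. If $t$ were negative, we would have $\delta(z)\ge c^{-1}|t|$, which is eventually impossible. Thus

$$t\to+\infty,\qquad0<\alpha\le c\log t,\qquad|v|_a^2\le c\log t.$$

Let $w=z+\alpha\,n\cdot x$. Then $\nabla w=t\tau$, $\int_\Omega hw=0$ and $\|u-w\|_{L^\infty}\le c\log t$. Taking $\phi=w$ in (2.14), we get

$$X:=t\int\sin\theta\,d\mu=\int_\Omega g(u)w.$$

Where $|w|\ge\sqrt t$ we have $|g(u)w|\le b+o(1)$, uniformly. The remaining set has measure at most $c/\sqrt t$ and contributes at most $c\epsilon$. Hence

$$\limsup X\le b|\Omega|. \tag{2.16}$$

We bound $X$ from below by dilating the reaction, as in the usual proof of a virial identity. Fix $\beta'>\beta>1$, and let

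$$\Phi(s)=\frac{\beta s}{1+\beta s/s_1}\le\min\{\beta s,s_1\}.$$

The function $\sin\theta(s)$ has a simple zero at $0$ and is positive on $(0,\ell_0]$. We can therefore fix $s_1\in(0,\ell_0)$ so small that

$$\sin\theta(\Phi(s))\le\beta'\sin\theta(s),\quad\forall s\in\Gamma. \tag{2.17}$$

Let $\mu'$ be the image of $\mu$ under $\Phi$. It has the same weak* limit as $\mu$. The difference quotient of $\Phi$ is continuous and positive on $\Gamma\times\Gamma$, so $\mu'\in\mathcal M$ and

$$I(\mu')-I(\mu)=-\iint\log\frac{\Phi(s)-\Phi(s')}{s-s'}\,d\mu\,d\mu\to-M_0^2\log\beta. \tag{2.18}$$

Since $\mu'$ is supported in $[0,s_1]$, one-sided mollification shows that it is a limit in $H^{-1/2}$ of nonnegative smooth functions supported in $\Gamma$. Thus $T_{\mu'}u\ge0=T_\mu u$; i.e.,

$$0\le\int(t\sin\theta-\alpha\cos\theta)\,d(\mu'-\mu)+a(v,v_{\mu'}-v_\mu).$$

By (2.17), the integral is at most

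$$(\beta'-1)X+c\alpha\int s\,d\mu\le(\beta'-1)X+c\alpha X/t=(\beta'-1)X+o(1).$$

By (2.14), Lemma 2.1 and (2.18),

$$\begin{aligned}a(v,v_{\mu'}-v_\mu)&=a(v_\mu,v_{\mu'}-v_\mu)+\int_\Omega(h-g(u))(v_{\mu'}-v_\mu)\\&\le\tfrac12|v_{\mu'}|_a^2-\tfrac12|v_\mu|_a^2+c[\mu'-\mu]=-\kappa M_0^2\log\beta+o(1).\end{aligned}$$

In view of (2.16), we obtain $\kappa M_0^2\log\beta\le(\beta'-1)b|\Omega|$. Letting $\beta'\to\beta$ and then $\beta\to1$, we get $b_0\le b$, a contradiction. □

**Example 2.1.** Assume $\Theta<\pi$ and (2.12), and let

$$g(\xi)=\frac{b\,\xi}{\xi_0^2+\xi^2},\qquad b,\xi_0>0.$$

By (2.13), condition (1.3) holds for all $b$ and $\xi_0$. If

$$b\,|\Omega|>\frac{M_0^2}{\pi(1-\sigma)(3+\sigma)},$$

the plate has an equilibrium for every $\xi_0$, although the Landesman-Lazer condition fails at $w=\tau\cdot x$. If the opposite strict inequality holds, it has no equilibrium once $\xi_0$ is large. We do not decide solvability in the case of equality.

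**2.4. Optimality of linear growth.** The logarithm above comes from the capacity of short subarcs of $\Gamma$. By thinning out the support, we can defeat any sublinear rate without changing the cone $C$.

**Theorem 2.3.** *Assume $\Theta<\pi$, and let $\psi:[0,\infty)\to[0,\infty)$ satisfy $\psi(t)=o(t)$ as $t\to\infty$. Then there exist a continuous $g$ with $g(\pm\infty)=0$, a load $h\in L^2(\Omega)$, and a closed set $\Gamma'\subset\Gamma$, consisting of a sequence of arcs and their limit point, such that the cone*

$$K'=\{u\in H^2(\Omega):\partial_\nu u\ge0\text{ a.e. on }\Gamma'\}$$

*has the following properties*:

(i) *$\ker a\cap rcK'=C$, and $J(w)\ge\psi(\|w\|)$ for all large $w\in C$*;

(ii) *the inequality* (1.1), *with $K'$ in place of $K$, has no solution.*

**Proof.** Let $c_*$ be as in (1.7). Choose $g$ odd, continuous, nonnegative on $[0,\infty)$ and vanishing at infinity, such that for large $\xi$ it is nonincreasing and

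$$g(\xi)\ge2c_*^{-2}\sup_{t\ge\xi/c_*}\psi(t)/t.$$

Choose $h$ satisfying (2.12) with $M_0\ge2\sup|g|\int_\Omega|x|\,dx$. For large $\xi$ we have $G(\xi)\ge\frac12\xi g(\xi)$. By (2.13) and (1.7), $J(w)\ge c_*G(c_*\|w\|)\ge\psi(\|w\|)$ for large $w\in C$.

Let $s_k=2^{-k}\ell_0$ and

$$\Gamma'=\{0\}\cup\bigcup_{k\ge0}[s_k-\epsilon_k,s_k],$$

where the numbers $\epsilon_k\in(0,s_k/2)$ remain to be chosen. If $w\in Z\cap K'$, then by continuity $\partial_\nu w\ge0$ at both endpoints of $\Gamma$, and so on all of $\Gamma$, since $\Theta<\pi$. This proves (i).

A solution $u=z+v$ on $K'$ satisfies (2.14) and (2.15), with $\mu$ supported in $\Gamma'$. Taking the $n$ and $\tau$ components in (2.15), and $\phi=u$ in (2.14), we get

$$|\mu|\ge\frac{M_0}2,\qquad\int s\,d\mu\le c_2\int_\Omega|g(u)|,\qquad|v|_a^2\le c_3(\|z\|+|v|_a). \tag{2.19}$$

The constants $c_1,c_2,c_3$ do not depend on the $\epsilon_k$. Put

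$$\eta(A)=\sup\Big\{\int_\Omega|g(z+v)|:\ z\in Z,\ v\in Y,\ |v|_a\ge A,\ |v|_a^2\le c_3(\|z\|+|v|_a)\Big\}.$$

Along any sequence of such pairs with $|v|_a\to\infty$, we have $\|z\|\to\infty$ and $v/\|z\|\to0$. A subsequence of $(z+v)/\|z\|$ then converges uniformly to a nonzero affine function, so that $g(z+v)\to0$ almost everywhere. Hence $\eta(A)\to0$ as $A\to\infty$. Choose an increasing sequence of positive numbers $A_k\to\infty$, $k\ge0$, with

$$c_2\,\eta(A_k)<M_0s_{k+1}/4. \tag{2.20}$$

Point evaluation is unbounded on $H^{1/2}(\partial\Omega)$, and passing to the absolute value does not increase the (Gagliardo) norm. Hence, after mollification, there are smooth functions $q_k\ge0$ with

$$q_k(s_k)>1,\qquad c_1(1+A_k)\|q_k\|_{H^{1/2}}\le2^{-k-3}M_0.$$

We now take $\epsilon_k$ so small that $q_k\ge1$ on $[s_k-\epsilon_k,s_k]$.

Suppose that a solution exists, and let $k$ be the least index with $|v|_a\le A_k$. By (2.15), and since $\mu$ has no atom at $0$,

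$$\mu([0,s_k])\le\sum_{i\ge k}\int q_i\,d\mu\le\sum_{i\ge k}2^{-i-3}M_0\le M_0/4.$$

As $|\mu|\ge M_0/2$, we must have $k\ge1$ and $\int s\,d\mu\ge M_0s_k/4$. On the other hand, $|v|_a>A_{k-1}$, so (2.19) and (2.20) give $\int s\,d\mu<M_0s_k/4$. This contradiction proves (ii). □
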